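# FACILITY LOCATION WITH ONE SAMPLE: THE PRICE OF UNKNOWN DISTRIBUTIONS IS QUADRATIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In stochastic online facility location, clients arrive from independent distributions. If connection costs form a metric, one sample from each distribution yields a constant competitive ratio. We ask what one sample achieves for *arbitrary* connection costs, a setting that includes weighted set cover. Fix the connection costs and a bound $n$ on the number of clients. Suppose that ratio $\alpha$ is achievable for all opening costs when clients are i.i.d. from a known distribution. We prove that ratio $O(\alpha^2)$ is then achievable for unknown, non-identical distributions, given one noise-free sample from each. The hidden constant is absolute, and the bound is tight for $1\le\alpha\le\sqrt n$. Our algorithm makes four calls to an offline solver; a $\rho$-approximate solver multiplies the ratio by $\rho$. The proof also gives a combinatorial characterization of the connection costs that admit a constant ratio for all opening costs. These include all nondecreasing functions of distance in the plane or in a graph excluding a fixed minor.

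## 1 INTRODUCTION

Online algorithms often run on inputs that resemble those seen in the past. Stochastic models capture this by giving the algorithm the distributions of its future requests. In applications, however, the algorithm may only have yesterday's requests, that is, one sample from each distribution. For the classical prophet inequality, this is as good as knowing the distributions (Rubinstein et al., 2020). In this paper, we compare these two kinds of information for facility location.

In online facility location, each arriving client must be connected to an open facility, and the algorithm pays for both openings and connections. For metric connection costs and $n$ adversarial clients, the optimal ratio is $\Theta(\log n/\log\log n)$ (Meyerson, 2001; Fotakis, 2008). Gupta et al. (2024) obtained a constant ratio from one sample per distribution for uniform opening costs. Anonymous (2026) handled general opening costs and determined how the ratio degrades when the sample is noisy.

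Both results use the triangle inequality, through an algorithm that is constant-competitive when clients arrive in random order. Natural connection costs can lack this structure. For instance, if facilities have a hard service radius, then no constant random-order ratio is possible even on a tree (Section B). General non-metric guarantees, such as the $O(\log(mn))$ bound of Gupta et al. (2024) for $m$ facilities, do not distinguish easy connection costs from hard ones. This leaves two questions. For which connection costs does one sample give a constant ratio? Can a problem be easy with known distributions, but hard with a sample?

**Our Contributions.** We answer both questions for independent clients and noise-free samples. Ratios are information-theoretic and worst-case over opening costs, unless stated otherwise.

- **One Sample Versus Known Distributions.** For all connection costs and every $n$, the single-sample ratio is $O(\alpha^2)$, where $\alpha$ is the ratio for known i.i.d. clients (Theorem 3.1). One algorithm, SPLIT-AND-SOLVE, achieves this for all connection costs. With any offline $\rho$-approximation, its ratio is $O(\rho\alpha^2)$.
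- **Characterization.** Both ratios lie between $\Omega(\sqrt\Delta)$ and $O(\Delta)$, where $\Delta$ is a shattering parameter of the connection costs. Hence either ratio is constant exactly when $\Delta$ is.
- **Matching Lower Bound.** The square is necessary for $1\le \alpha\le\sqrt n$, already for set cover. It is also necessary to range over opening costs. With unit opening costs, the ratio can be at most $14$ for known distributions and at least $n/8$ with any prescribed number of samples (Theorem A.1).
- **Applications.** One sample gives a constant ratio when each facility charges an arbitrary nondecreasing function of distance, in the plane or in a graph excluding a fixed minor. For weighted disk cover, this holds in polynomial time (Corollary 4.2).

### 1.1 RELATED WORK

**Stochastic online covering.** Garg et al. (2008) studied network design with known i.i.d. requests, by solving a simulated input and then augmenting the solution online. Our algorithm follows this pattern. Grandoni et al. (2013) studied set cover, non-metric facility location, and disk cover with known i.i.d. requests. The work closest to ours is that of Gupta et al. (2024), who reduce the single-sample model to the random-order model. We use their idea of exchanging an online client with its sample. We are not aware of an earlier bound on the single-sample ratio for arbitrary connection costs in terms of the known-distribution ratio alone.

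**Other input models.** Argue et al. (2022) and Hebbar et al. (2026) study adversarial inputs of which a random fraction is revealed in advance. The latter allow corruptions and cover non-metric facility location, with bounds logarithmic in $m$ and $n$. They also remark that it is unclear whether a generic offline algorithm can replace their random-order subroutine. In our model it can, at a factor $O(\Delta)$. Bhore et al. (2026) exploit geometric structure for adversarial inputs without samples.

**Learning theory.** For set cover, our parameter is essentially the VC dimension of $k$-fold unions divided by $k$. Such unions were studied by Blumer et al. (1989) and Eisenstat & Angluin (2007). Lemma 3.2 uses the disambiguation procedure of Alon et al. (2021). Lemma 3.3 adapts the idea that two independently trained learners rarely err on the same point (Simon, 2015; Aden-Ali et al., 2024). Our tight example uses a theorem of Otto (2012), and is inspired by the use of locally tree-like complexes in Brukhim et al. (2022). The main new step is to turn shattering into a hard instance with a *known* distribution (Section 3.3).

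**Roadmap.** Section 2 defines the models and the parameter $\Delta$. Section 3 proves the main theorem, Section 4 applies it, and Section 5 lists open questions. In the appendix, Section A proves tightness and Section B shows that the applications cannot be obtained from random-order algorithms in general.

## 2 PRELIMINARIES

We are given finite sets $V$ of client locations and $\mathcal F$ of facilities, with connection costs $d:V\times\mathcal F\to[0,\infty]$. We only assume that each location has some facility at finite cost. Opening costs are numbers $c_f\in(0,\infty)$. Weighted set cover is the case where $d$ takes values in $\{0,\infty\}$.

Write $c(F)=\sum_{f\in F}c_f$ and $d(v,F)=\min_{f\in F}d(v,f)$, with $d(v,\varnothing)=\infty$. For a client sequence $Y$, let

$$\mathrm{Obj}(F,Y)=c(F)+\sum_{v\in Y}d(v,F),\qquad \mathrm{OPT}(Y)=\min_F\mathrm{Obj}(F,Y).$$

Let $\kappa(v)=\min_f\{c_f+d(v,f)\}$. When $F$ is open, the cheapest way to serve $v$ costs

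$$\kappa_F(v)=\min\{\kappa(v),\,d(v,F)\}.$$

**Input models.** Fix $d$ and $n$. The input $X=(v^1,\dots,v^h)$ has $1\le h\le n$ independent clients $v^i\sim D_i$. The ratio of an algorithm is its expected cost divided by $\mathbb E[\mathrm{OPT}(X)]$. Algorithms may be randomized, and know $d$, $c$ and $h$. We consider three optimal ratios, each worst-case over $c$, $h$ and the distributions:

- $\alpha_{\rm iid}$, when the distributions are identical and known;
- $\alpha_{\rm known}$, when they are arbitrary and known;
- $\alpha_{\rm samp}$, when they are arbitrary and unknown, and the algorithm first receives an independent copy $\hat X=(\hat v^1,\dots,\hat v^h)$ of $X$.

An algorithm that knows the distributions can draw its own sample, so $1\le\alpha_{\rm iid}\le\alpha_{\rm known}\le\alpha_{\rm samp}$.

**Shattering.** Fix a level $t>0$ and a gap $L\ge2$. A facility, or a set of facilities, is *near* $v$ if its connection cost to $v$ is at most $t/L$. It is *far* from $v$ if this cost exceeds $t$.

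A set $W\subseteq V$ is *$(k,L,t)$-shattered* if, for every $T\subseteq W$, some set of at most $k$ facilities is near every point of $T$ and far from every point of $W\setminus T$. Let $\Delta_L$ be the maximum of $1$ and all ratios $|W|/k$, where $k\ge1$, $|W|\le n$, and $W$ is $(k,L,t)$-shattered for some $t$. Define

$$\Delta=\inf_{L\ge2}\,(L+\Delta_L).$$

This parameter depends only on $d$ and $n$.

A family of sets *shatters* $T$ if its members intersect $T$ in all $2^{|T|}$ possible ways. The Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972) states that a family on at most $N$ points that shatters no set of size at least $r$ has at most $\sum_{j<r}\binom Nj$ members. Throughout, $C$ denotes an absolute constant whose value may change.

## 3 SINGLE-SAMPLE ALGORITHM FOR FACILITY LOCATION

**Theorem 3.1 (One sample versus known distributions).** *For all connection costs $d$ and every $n$,*

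$$\Omega(\sqrt\Delta)\le\alpha_{\rm iid}\le\alpha_{\rm known}\le\alpha_{\rm samp}\le O(\Delta).$$

*In particular, $\alpha_{\rm samp}=O(\alpha_{\rm iid}^2)$. With an offline $\rho$-approximation,* SPLIT-AND-SOLVE *has ratio $O(\rho\Delta)\le O(\rho\,\alpha_{\rm iid}^2)$. All hidden constants are absolute.*

After describing the algorithm, we show that it can only fail if few facilities shatter many clients. We then show that such shattering defeats every algorithm, even one that knows the distribution.

### 3.1 The SPLIT-AND-SOLVE Algorithm

Let OFF be an offline algorithm with $\mathbb E[\mathrm{Obj}(\mathrm{OFF}(Y),Y)]\le\rho\cdot\mathrm{OPT}(Y)$ for every $Y$. Each call uses fresh randomness. For $T\subseteq[h]$, write $\hat X_T=(\hat v^i)_{i\in T}$.

**Offline phase.** Choose independent, uniformly random subsets $T_1,T_2\subseteq[h]$. Run OFF on $\hat X_T$ for each of the four sets $T=T_1,\ [h]\setminus T_1,\ T_2,\ [h]\setminus T_2$. Open the union $F_0$ of the four solutions.

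**Online phase.** Serve each client in the cheapest way given the facilities already open.

The algorithm does not need to know $L$ or $\Delta$.

### 3.2 Upper Bound from Shattering

In the next two lemmas, the sample $\hat X$, the level $t$ and the gap $L$ are fixed. The first lemma says that small facility sets produce few patterns on the sample, if intermediate costs may be rounded either way.

**Lemma 3.2 (Few patterns).** *For every nonempty $I\subseteq[h]$ and integer $k\ge1$, there is a family $\mathcal H_k$ of subsets of $I$ with*

$$\ln|\mathcal H_k|\le C(\Delta_Lk)^{2/3}|I|^{1/3}$$

*such that every $F\subseteq\mathcal F$ with $|F|\le k$ has some $H\in\mathcal H_k$ satisfying*

$$\{i\in I: F\text{ is far from }\hat v^i\}\subseteq H\subseteq\{i\in I:F\text{ is not near }\hat v^i\}.\tag{1}$$

*Proof.* Say that $F$ labels $i$ with $0$ if it is near $\hat v^i$, and with $1$ if it is far from $\hat v^i$. Otherwise $i$ has no label.

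For a collection $\mathcal C$ of facility sets of size at most $k$, let $s(\mathcal C)$ count the sets $J\subseteq I$ on which members of $\mathcal C$ realize all $0/1$ labelings. The clients indexed by such a $J$ are distinct and $(k,L,t)$-shattered, so $|J|\le u:=\Delta_Lk$. If $\mathcal C$ is nonempty, then $J=\varnothing$ is counted and $s(\mathcal C)\ge1$.

Let $\mathcal C_{i,b}$ consist of the members that label $i$ with $b$. Then

$$s(\mathcal C_{i,0})+s(\mathcal C_{i,1})\le s(\mathcal C).$$

Indeed, every set counted on the left omits $i$ and is counted on the right. If $J$ is counted twice on the left, then $J\cup\{i\}$ is also counted on the right.

Given $F$, start with the collection $\mathcal C$ of all facility sets of size at most $k$, and scan $I$ in order. At index $i$, let $b$ maximize $s(\mathcal C_{i,b})$, breaking ties in favor of $0$.

- If $F$ labels $i$ with $1-b$, output $1-b$, *mark* $i$, and replace $\mathcal C$ by $\mathcal C_{i,1-b}$.
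- Otherwise, output $b$ and leave $\mathcal C$ unchanged.

The set $H$ of indices with output $1$ satisfies (1), and is determined by the set of marked indices. Let $\mathcal H_k$ consist of all sets obtained in this way.

Put $N=|I|$ and $\Phi(y)=\log_2\sum_{j\le y}\binom Nj$. Since $F$ stays in $\mathcal C$ and each mark at least halves $s(\mathcal C)$, there are at most $\Phi(u)$ marks. The standard bound $\sum_{j\le y}\binom Nj\le(eN/y)^y$ for integers $1\le y\le N$ implies $\Phi(y)\le Cy^{5/6}N^{1/6}$ for all $y\ge0$. Therefore

$$\log_2|\mathcal H_k|\le\Phi(\Phi(u))\le Cu^{25/36}N^{11/36}.$$

For $u\le N$, this is at most $Cu^{2/3}N^{1/3}$. For $u>N$, the bound $\log_2|\mathcal H_k|\le N$ suffices. □

Now let $T\subseteq[h]$ be uniformly random and let $F=\mathrm{OFF}(\hat X_T)$. Define

$$I_t=\{i:\kappa(\hat v^i)>t\},\qquad k_t=|\{f\in F:c_f>t/2\}|,$$

$$q_i(t)=\Pr[d(\hat v^i,F)>t\mid i\notin T],\qquad m_i(t)=\Pr[d(\hat v^i,F)>t/L\mid i\in T].$$

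Thus $q_i(t)$ measures failure on a client that OFF has not seen, and $m_i(t)$ measures failure on one that it has seen. We bound the sum of the *squares* of the $q_i(t)$, which is why the algorithm uses two independent splits.

**Lemma 3.3 (Single-level bound).** *We have*

$$\sum_{i\in I_t}q_i(t)^2\le C\Delta_L(\mathbb E[k_t]+1)+18\sum_{i=1}^hm_i(t).$$

*Proof.* We omit the argument $t$ from $q_i$ and $m_i$, and write $K=\Delta_L(\mathbb E[k_t]+1)$.

**A bound for every subset.** Fix a nonempty $I\subseteq I_t$, and let $F'=\{f\in F:c_f>t/2\}$. A facility near $\hat v^i$, for $i\in I$, has opening cost at least $\kappa(\hat v^i)-t/L>t/2$. Hence $F$ and $F'$ are near the same clients of $I$. Also, $F'$ is far from a client whenever $F$ is. Applying Lemma 3.2 to $F'$ with $k=k_t+1$ therefore gives a random $H\in\mathcal H_k$ that satisfies (1) for $F$.

For $H'\subseteq I$, let $Z(H')=|H'\setminus T|-3|H'\cap T|$. Every fixed $H'$ satisfies

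$$\mathbb E\big[e^{Z(H')/2}\big]=\left(\frac{e^{1/2}+e^{-3/2}}2\right)^{|H'|}\le1.$$

The families $\mathcal H_j$ do not depend on $T$, so

$$\mathbb E\left[\frac{e^{Z(H)/2}}{k(k+1)|\mathcal H_k|}\right]\le\sum_{j\ge1}\sum_{H'\in\mathcal H_j}\frac{\mathbb E[e^{Z(H')/2}]}{j(j+1)|\mathcal H_j|}\le1.$$

Jensen's inequality, applied first to the logarithm and then to $k^{2/3}$, gives

$$\mathbb E[Z(H)]\le2\,\mathbb E\big[\ln(k(k+1))+\ln|\mathcal H_k|\big]\le CK^{2/3}|I|^{1/3}.$$

By (1), $\mathbb E|H\setminus T|\ge\frac12\sum_{i\in I}q_i$ and $\mathbb E|H\cap T|\le\frac12\sum_{i\in I}m_i$. Consequently,

$$\sum_{i\in I}(q_i-3m_i)\le CK^{2/3}|I|^{1/3}.\tag{2}$$

**Summing the squares.** For $i\in I_t$, let $u_i=\max\{q_i-3m_i,0\}$. Apply (2) to the indices of the $j$ largest positive values. This shows that the $j$th largest is at most $\min\{1,C(K/j)^{2/3}\}$. Since $K\ge1$,

$$\sum_{i\in I_t}u_i^2\le K+C\sum_{j>K}(K/j)^{4/3}=O(K).$$

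The lemma follows from $q_i^2\le(u_i+3m_i)^2\le2u_i^2+18m_i$. □

**Lemma 3.4 (Algorithm cost).** *For every $L\ge2$,* SPLIT-AND-SOLVE *has ratio $O(\rho(L+\Delta_L))$.*

*Proof.* The offline phase costs at most $4\rho\,\mathbb E[\mathrm{OPT}(X)]$ in expectation. The online phase costs at most $\sum_i\kappa_{F_0}(v^i)$.

Each split has one side that omits $i$. Let $G_i\subseteq F_0$ be the union of the solutions computed on these two sides. The set $G_i$ is independent of $(v^i,\hat v^i)$, so

$$\mathbb E[\kappa_{F_0}(v^i)]\le\mathbb E[\kappa_{G_i}(v^i)]=\mathbb E[\kappa_{G_i}(\hat v^i)].$$

Now condition on $\hat X$. The two sides omitting $i$ are independent uniform subsets of $[h]\setminus\{i\}$. Hence

$$\Pr[\kappa_{G_i}(\hat v^i)>t]=\mathbf 1\{i\in I_t\}\cdot q_i(t)^2.$$

The set $I_t$ is empty for $t\ge\mathrm{OPT}(\hat X)$. Moreover,

$$\int_0^\infty k_t\,dt=2c(F),\qquad\int_0^\infty\sum_im_i(t)\,dt=2L\cdot\mathbb E\Big[\sum_{i\in T}d(\hat v^i,F)\Big].$$

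Integrating Lemma 3.3 over $0<t<\mathrm{OPT}(\hat X)$ gives

$$\sum_i\mathbb E[\kappa_{G_i}(\hat v^i)]\le C(L+\Delta_L)\Big(\mathbb E[\mathrm{Obj}(F,\hat X_T)]+\mathrm{OPT}(\hat X)\Big).$$

The right side is $O(\rho(L+\Delta_L))\cdot\mathrm{OPT}(\hat X)$. Taking expectations over $\hat X$ completes the proof. □

### 3.3 Lower Bound from Shattering

On a shattered set, the offline optimum can choose facilities that fit the realized clients. We will price each facility by the number of locations that it is not far from, so that preparing for all locations is expensive. The obstacle is that a facility may be near few locations and at intermediate cost from many. Such a facility would also be expensive for the optimum. We therefore first eliminate intermediate costs.

A facility is *clean* on $W$ if every point of $W$ is either near it or far from it. In this case, the set of points of $W$ near it is a *clean trace* on $W$.

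**Lemma 3.5 (Cleaning).** *Suppose $W$ is $(k,L,t)$-shattered and $N=|W|\ge1024k$. Then there is $W'\subseteq W$ with $|W'|\ge N/32$ such that every subset of $W'$ is a union of at most $32k$ clean traces on $W'$.*

*Proof.* For a facility $f$, let

$$A_f=\{v\in W:d(v,f)\le t/L\},\qquad B_f=\{v\in W:d(v,f)\le t\}.$$

Call $f$ *big* if $|A_f|\ge N/(32k)$. By shattering and the pigeonhole principle, every $T\subseteq W$ with $|T|\ge N/32$ contains $B_f$ for some big $f$.

The binary entropy of $1/32$ is less than $0.21$. By the Sauer–Shelah lemma, a family of subsets of $W$ that shatters no set of size at least $N/32$ has at most $2^{0.21N}$ members. We use this twice.

**Counting bad sets.** For $R\subseteq Y\subseteq W$, call $R$ *bad for $Y$* if no big $f$ satisfies both $B_f\subseteq Y$ and $R\cap B_f=A_f$.

Fix $Y$. Any $T\subseteq Y$ with $|T|\ge N/32$ contains $B_f$ for some big $f$, and no set that is bad for $Y$ intersects $T$ in exactly $A_f$. Thus the bad sets do not shatter $T$. It follows that at most $2^{0.21N}$ sets are bad for $Y$.

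Summing over $Y$, there are at most $2^{1.21N}$ pairs of disjoint sets $(Z,R)$ such that $R$ is bad for $Z\cup R$. At least $2^{N-1}$ sets $Z$ have $|Z|\le N/2$. We can therefore fix one such $Z$ that is the first component of at most $2^{0.21N+1}$ pairs.

**Deleting $Z$.** Put $W_1=W\setminus Z$. Let $\mathcal G$ be the set of big facilities with $A_f\subseteq W_1$ and $B_f\setminus A_f\subseteq Z$. These facilities are clean on $W_1$. A set $R\subseteq W_1$ is bad for $Z\cup R$ exactly when it contains no $A_f$ with $f\in\mathcal G$.

Take any subset of $W_1$, and repeatedly remove a set $A_f$, with $f\in\mathcal G$, that it still contains. This stops after at most $32k$ steps and leaves a bad set. Hence the family $\mathcal U$ of unions of at most $32k$ such sets satisfies

$$|\mathcal U|\ge\frac{2^{N/2}}{2^{0.21N+1}}>2^{0.21N}.$$

So $\mathcal U$ shatters some $W'\subseteq W_1$ with $|W'|\ge N/32$. The facilities in $\mathcal G$ remain clean on $W'$, which proves the lemma. □

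**Lemma 3.6 (Hard known distribution).** *Let $1\le k\le N\le n$ and $|W|=N$. If every subset of $W$ is a union of at most $k$ clean traces on $W$, then*

$$\frac1{\alpha_{\rm iid}}\le40\sqrt{\frac kN}+\frac4L.$$

*Proof.* Draw $h=\lceil\sqrt{Nk}\rceil\le n$ clients independently and uniformly from $W$. With $B_f=\{v\in W:d(v,f)\le t\}$, set

$$c_f=t\left(1+\frac hN|B_f|\right).$$

**Online cost.** Let $U$ be the union of $B_f$ over the currently open facilities. If $|U|>N/2$ at the end, the algorithm has paid at least $th/2$. If this event has probability at least $1/2$, the expected cost is at least $th/4$.

Otherwise, $|U|\le N/2$ holds before each arrival with probability at least $1/2$. Each client then falls outside $U$ with probability at least $1/4$. Such a client forces an opening or a connection of cost at least $t$. The expected cost is again at least $th/4$.

**Offline cost.** Let $R$ be the set of realized locations. While $R$ contains a clean trace of size at least $h/k$, open its facility and remove the trace from $R$. This opens at most $k$ facilities, whose traces have total size at most $h$.

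The remaining set is a union of at most $k$ clean traces, each of size less than $h/k$. Open their facilities as well. For a clean facility, $B_f$ equals its trace. We have thus opened at most $2k$ facilities with $\sum_f|B_f|\le2h$, and every client is near one of them. Since $h^2\le4Nk$,

$$\mathrm{OPT}(X)\le t\left(2k+\frac{2h^2}N+\frac hL\right)\le t\left(10k+\frac hL\right).$$

Divide by $th/4$ and use $h\ge\sqrt{Nk}$. □

*Proof of Theorem 3.1.* Lemma 3.4 gives ratio $O(\rho\Delta)$. Taking OFF to be exact gives $\alpha_{\rm samp}=O(\Delta)$.

For the lower bound, we claim that every $L\ge2$ satisfies

$$\frac1{\alpha_{\rm iid}}\le\frac{1280}{\sqrt{\Delta_L}}+\frac4L.\tag{3}$$

If $\Delta_L<1024$, the right side exceeds $1$. Otherwise, take a shattered set with $|W|/k=\Delta_L$. Lemma 3.5 gives $W'$ with $|W'|/(32k)\ge\Delta_L/1024\ge1$. Lemma 3.6, applied to $W'$ and $32k$, then gives (3).

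Set $L=8\alpha_{\rm iid}$ in (3). This yields $\Delta_L\le(2560\,\alpha_{\rm iid})^2$, and hence $\Delta\le L+\Delta_L=O(\alpha_{\rm iid}^2)$. □

## 4 APPLICATIONS

To bound $\Delta$, it is enough to count clean traces of size two. The proof is a sampling argument in the style of Clarkson & Shor (1989).

**Lemma 4.1 (Sparse pairs).** *Fix $L\ge2$ and $\gamma\ge1$. Suppose that, at every level $t$, every $W\subseteq V$ has at most $\gamma|W|$ clean traces of size two. Then $\Delta_L\le6\gamma$.*

*Proof.* Let $W$ be $(k,L,t)$-shattered. Include each point of $W$ in $T$ independently with probability $p=1/(4\gamma)$. Call a pair $\{u,v\}\subseteq W$ *linked* if some facility is near $u$ and $v$ and far from every point of $W\setminus(T\cup\{u,v\})$. This event is independent of whether $u$ and $v$ belong to $T$.

Linked pairs inside $W\setminus T$ are clean traces on $W\setminus T$. Their expected number is thus at most $\gamma(1-p)|W|$. By independence, the expected number of linked pairs inside $T$ is at most

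$$\frac{p^2}{(1-p)^2}\cdot\gamma(1-p)|W|\le\frac{p|W|}3.$$

On the other hand, shattering partitions $T$ into at most $k$ groups, within which all pairs are linked. So $T$ contains at least $|T|-k$ linked pairs. Taking expectations gives $k\ge\frac23p|W|=|W|/(6\gamma)$. □

For example, if $d$ is a metric and $L=3$, then clean traces of size two are disjoint by the triangle inequality. This recovers the known constant ratio, using any constant-factor offline algorithm. The next result does not require $d$ to satisfy any triangle inequality.

**Corollary 4.2 (Monotone functions of distance).** *Let the locations and facilities be points of the Euclidean plane, or vertices of a connected graph with positive edge lengths that excludes a fixed minor. Suppose*

$$d(v,f)=\varphi_f(\mathrm{dist}(v,f)),$$

*where each $\varphi_f:[0,\infty)\to[0,\infty]$ is nondecreasing. Then* SPLIT-AND-SOLVE *has ratio $O(\rho)$, and so $\alpha_{\rm samp}=O(1)$. The constant depends only on the excluded minor. For covering points by weighted disks, ratio $O(1)$ is achieved in randomized polynomial time.*

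*Proof.* Take $L=2$. If $f$ has clean trace $\{u,v\}$ on $W$, then $u$ and $v$ are strictly closer to $f$ than all other points of $W$.

In the plane, some closed disk therefore meets $W$ in exactly $\{u,v\}$. Such pairs are edges of the Delaunay graph of $W$, which is planar. There are at most $3|W|$ of them.

In a graph, assign each vertex to its closest point of $W$, breaking ties by a fixed order. The resulting cells are connected. If $y$ lies on a shortest path from $f$ to $u$, and $z\in W\setminus\{u,v\}$, then

$$\mathrm{dist}(y,z)\ge\mathrm{dist}(f,z)-\mathrm{dist}(f,y)>\mathrm{dist}(y,u).$$

The same holds with $v$ in place of $u$. A walk from $u$ to $f$ to $v$ along shortest paths therefore stays in the cells of $u$ and $v$, so these cells are adjacent. Hence the clean pairs form a minor of the graph. A simple graph excluding a fixed minor has a linear number of edges (Mader, 1967), so there are $O(|W|)$ clean pairs.

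In both cases, apply Lemmas 4.1 and 3.4. For disks, let $\varphi_f$ be $0$ up to the radius of $f$ and $\infty$ beyond it. Take OFF to be the randomized polynomial-time $O(1)$-approximation for weighted disk cover of Chan et al. (2012). □

## 5 CLOSING REMARKS

For facility location with arbitrary connection costs, replacing known distributions by one sample each at most squares the competitive ratio, up to a constant factor. Here both ratios are worst-case over opening costs.

Two questions remain. First, our tight example depends on the bound $n$, and we do not know whether the square is needed when both ratios are also worst-case over all input lengths. Second, our samples are noise-free. It would be interesting to determine the optimal dependence on adversarial corruption for every choice of connection costs, as Anonymous (2026) does for the class of metrics.

## A OPTIMALITY OF THE QUADRATIC LOSS

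**Theorem A.1 (Lower bound).** *For all positive integers $b$ and $n$, there is a set system with the following properties on inputs of at most $n$ clients.*

1. *$\alpha_{\rm known}=O(\sqrt b)$.*
2. *With unit opening costs and known distributions, ratio $14$ is achievable.*
3. *With unit opening costs and $s$ samples per distribution, every algorithm has ratio at least $\frac18\min\{n,\lfloor b/(2s+2)\rfloor\}$, even for identical distributions.*

For an integer $1\le a\le\sqrt n$, take $b=4a^2$ and $s=1$. Then $\alpha_{\rm known}=O(a)$ and $\alpha_{\rm samp}\ge a^2/8$, so Theorem 3.1 is tight. Taking $b=(2s+2)n$ instead gives the separation between $14$ and $n/8$ for unit costs.

Two vertices of a hypergraph are *adjacent* if they are distinct and share a hyperedge. We use the existence of finite $g$-acyclic covers.

**Theorem A.2 (Otto, 2012).** *For every finite hypergraph $H_0$ and integer $g$, there are a finite hypergraph $H$ and a vertex map $\pi:H\to H_0$ with the following properties.*

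- *The map $\pi$ sends each hyperedge of $H$ bijectively onto a hyperedge of $H_0$, and every hyperedge of $H_0$ arises in this way.*
- *For hyperedges $e$ of $H$ and $e_0$ of $H_0$, some hyperedge $e'$ of $H$ satisfies $\pi(e')=e_0$ and $\pi(e\cap e')=\pi(e)\cap e_0$.*
- *In the adjacency graph of $H$, every cycle of length between $4$ and $g$ has a chord, and every clique of size at most $g$ lies in a hyperedge.*

**Construction.** Let $H_0$ have vertex set $[b]\times[2b]$, and let its hyperedges be the graphs of all functions $[b]\to[2b]$. Apply Theorem A.2 with $g=n(b+1)$, and discard any vertices that lie in no hyperedge. The locations are the vertices of $H$, and the facilities are its hyperedges. Set $d(v,e)=0$ if $v\in e$, and $d(v,e)=\infty$ otherwise.

The *type* of $v$ is the first coordinate of $\pi(v)$. Each hyperedge has exactly one vertex of each type. We use two further properties.

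- **(P1)** For every hyperedge $e$ and type $j$, at least $2b$ hyperedges agree with $e$ on all types other than $j$.
- **(P2)** Every set of at most $g$ vertices can be ordered so that each vertex, together with its later neighbors, lies in a hyperedge. In particular, each vertex has fewer than $b$ later neighbors.

Property (P1) follows from the second item of Theorem A.2. Property (P2) follows from the third, since chordal graphs have perfect elimination orderings (Fulkerson & Gross, 1965).

**Lemma A.3 (Unseen locations).** *Let $0\le a\le b$, and let $X^0,\dots,X^a$ be independent copies of the input. Let $R$ be the set of locations that occur in $X^0$ and in no other copy. For all opening costs,*

$$\mathbb E\Big[\sum_{v\in R}\kappa(v)\Big]\le\left(1+\frac{2b}{a+1}\right)\mathbb E[\mathrm{OPT}(X^0)].$$

*Proof.* For each $i$, draw $a+1$ values from $D_i$ and assign them to the copies by an independent uniform permutation. Condition on the values drawn, but not on the permutations. There are at most $g$ distinct values; order them by (P2).

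A drawn location belongs to $R$ exactly when all its occurrences are assigned to $X^0$. For $u\ne v$, we have

$$\Pr[u,v\in R]\le\frac{\Pr[u\in R]}{a+1}.$$

To see this, fix one occurrence of $v$. If it shares its index $i$ with an occurrence of $u$, the left side is zero. Otherwise, it is assigned to $X^0$ with probability $1/(a+1)$, independently of the event $u\in R$.

Let $R_t=\{v\in R:\kappa(v)>t\}$, and let $P_t$ be the number of adjacent pairs in $R_t$. Summing over each vertex and its later neighbors gives $\mathbb E[P_t]\le\frac b{a+1}\mathbb E|R_t|$.

Let $r_t$ be the number of facilities of cost greater than $t$ in an optimal solution for $X^0$. These facilities cover $R_t$, so $R_t$ splits into at most $r_t$ cliques. Hence $|R_t|^2\le r_t(|R_t|+2P_t)$. By the Cauchy–Schwarz inequality,

$$(\mathbb E|R_t|)^2\le\mathbb E[r_t]\cdot\left(1+\frac{2b}{a+1}\right)\mathbb E|R_t|.$$

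Thus $\mathbb E|R_t|\le(1+\frac{2b}{a+1})\mathbb E[r_t]$. Integrate over $t$ and remove the conditioning. □

*Proof of Theorem A.1.* **Arbitrary opening costs.** Simulate $a=\lceil\sqrt b\rceil$ copies of the input, open an optimal solution for each, and serve the real clients greedily. The online phase pays at most $\kappa(v)$ for each distinct unseen location $v$. By Lemma A.3, the ratio is at most $a+1+2b/(a+1)=O(\sqrt b)$.

**Unit opening costs.** Call $v$ *heavy* if $\sum_iD_i(v)\ge1/b$, and *light* otherwise.

Apply Lemma A.3 with $a=\lfloor b/2\rfloor$, which gives $\mathbb E|R|\le5\,\mathbb E[\mathrm{OPT}(X)]$. A light location is absent from $X^1,\dots,X^a$ with probability at least $1/2$. The expected number of distinct light locations in the input is therefore at most $10\,\mathbb E[\mathrm{OPT}(X)]$. This bounds the cost of serving them greedily.

There are at most $nb\le g$ heavy locations. Order them by (P2), and let $N[v]$ consist of $v$ and its later heavy neighbors. For a client sequence $Y$, scan the heavy locations in order. *Select* $v$ if it occurs in $Y$ and lies in no $N[u]$ with $u$ already selected. Selected locations are pairwise nonadjacent, so there are at most $\mathrm{OPT}(Y)$ of them. Say that $Y$ *misses* $v$ if $v$ is heavy and lies in no $N[u]$ with $u$ selected.

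The algorithm simulates one copy $\hat X$ and chooses a uniform $T\subseteq[h]$. It scans both $\hat X_T$ and $\hat X_{[h]\setminus T}$, and opens a hyperedge containing $N[u]$ for every selected $u$. This costs at most $2\,\mathbb E[\mathrm{OPT}(X)]$ in expectation. It then serves all clients greedily.

As in Lemma 3.4, we may exchange $v^i$ with $\hat v^i$. The probability that $v^i$ is heavy and uncovered is therefore at most

$$\Pr[\hat X_T\text{ misses }\hat v^i\mid i\notin T].$$

If $\hat X_T$ misses $\hat v^i$, then $\hat v^i$ does not occur in $\hat X_T$. Adding it leaves the scan unchanged until $\hat v^i$ is reached, and $\hat v^i$ is then selected. So this probability is at most

$$\Pr[\hat v^i\text{ occurs once in }\hat X_T\text{ and is selected in its scan}\mid i\in T].$$

The sum over $i$ is at most twice the expected number of selected locations, which is at most $2\,\mathbb E[\mathrm{OPT}(X)]$. The total ratio is at most $10+2+2=14$.

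**Unknown distributions.** Let $h=\min\{n,\lfloor b/(2s+2)\rfloor\}$; we may assume $h\ge1$. Choose a hyperedge $e$ uniformly at random, and let $D_1,\dots,D_h$ all be uniform on $e$. Then $\mathrm{OPT}(X)=1$. Each sample or client is generated by drawing a uniform type and taking the vertex of $e$ of that type. There are $(s+1)h\le b/2$ draws in total.

If the algorithm opens at least $b$ facilities with probability at least $1/2$, its expected cost exceeds $h/8$. Otherwise, with probability at least $1/2$, fewer than $b$ facilities are open before a given arrival. Whatever the past, the type $j$ of this arrival is new with probability at least $1/2$.

Suppose both events occur. Condition on the algorithm's randomness, the types drawn so far, and the vertices of $e$ of types other than $j$. This determines the open facilities. By (P1), the client is uniform over at least $2b$ vertices of type $j$, and each open facility covers at most one of them. So the client is uncovered with probability at least $1/2$.

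Each arrival thus forces an opening with probability at least $1/8$. The expected cost is at least $h/8$ on average over $e$, and hence for some fixed $e$. □

## B LIMITS OF RANDOM-ORDER ALGORITHMS

The setting of Corollary 4.2 contains instances that are hard without a sample, even in random order.

**Lemma B.1.** *On trees with unit opening costs and a common service radius, every online algorithm without a sample has ratio $\Omega(\log n)$ in random order and $\Omega(n)$ in adversarial order.*

*Proof.* Take a complete $2n$-ary tree of depth $n$ with unit edge lengths, and place a facility at each leaf. To each node at depth $j\ge1$, attach a client location by an edge of length $j$. Let the connection cost be $0$ up to distance $n$, and $\infty$ beyond it. A facility then serves exactly the locations attached along its path to the root.

The input consists of the $n$ locations along a uniformly random root-to-leaf path, so $\mathrm{OPT}=1$. Call an arrival a *record* if it is deeper than all earlier arrivals. Given the past and its depth, a record is uniform over at least $2n$ locations, no two of which share a facility.

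Call a record *charged* if it is uncovered on arrival, or if at least $n$ facilities are already open. Each record is charged with probability at least $1/2$. The algorithm's cost is at least the number of charged records, since there are at most $n$ of them. In random order, the expected number of records is $\sum_{j\le n}1/j$. In order of increasing depth, it is $n$. □
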